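# How Large is the Basin of the Global Minimum in Blind Equalisation?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability $\sigma$ that a randomly started constant modulus equaliser with $d$ taps descends to the global minimum of its cost. This number governs the running time of congregational gradient descent. We show that $\sigma$ can be exponentially small in $d$, even for exactly invertible channels arbitrarily close to the identity. If the inputs are whitened and the start is isotropic, however, then $\sigma\ge d^{-1-o(1)}$ for every autoregressive channel of matching order. We find the exact worst case exponent as a function of the cost at the best spurious minimum. The argument extends to channels which cannot be inverted. On every linear channel, $O(d^{1-\delta})$ restarts suffice on average to come within $\delta$ of the global minimum.

## 1 Introduction

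Congregational Gradient Descent (CGD), due to Blackmore, Williamson, Mareels and Sethares [3], runs $N$ descents together and periodically restarts all except the best. Its analysis rests on the probability $\sigma$ that a restart falls in the basin of attraction of the global minimum, for the averaged ordinary differential equation (ODE). The expected work is of order $1/\sigma$, and the best congregation size is about $\sqrt{2/\sigma}$.

The main application in [3] is blind equalisation of an autoregressive channel by the Constant Modulus Algorithm (CMA) [7]. The value $\sigma=0.167$ is fitted to simulations of one channel with seven taps, and $\sigma$ is otherwise treated as unknown. We ask: *how small can $\sigma$ be in this application, over all channels of a given order?* The answer decides whether restarting remains useful for long equalisers.

It turns out to depend on the parametrisation. With the coordinates and restart distribution of [3], exponentially many restarts may be needed. After whitening, a nearly linear number always suffices.

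### 1.1 Relationship to Existing Work

Foschini [6] showed that a doubly infinite CMA equaliser has no spurious minima. Ding, Kennedy, Anderson and Johnson [5] showed that a finite one can have them, and their channel supplies our extremal example. The reduction of the CMA cost to the kurtosis criterion of Shalvi and Weinstein [17] is known [15], as is the use of whitening.

Basins of attraction have been studied through sufficient conditions on the initial point [8, 13, 16], such as a lower bound on the magnitude of its normalised fourth cumulant. In high dimension a random start has a nearly Gaussian output, and meets a fixed bound of this kind with exponentially small probability. We know of no earlier polynomial lower bound on $\sigma$ valid for all channels.

After whitening, the problem is to maximise the $\ell^4$ norm over the unit sphere of a subspace. The closest restart bound is that of Anandkumar et al. [1], for orthogonally decomposable tensors and small perturbations of them. The calculation in Section 4 is of their type. Qu et al. [14] analyse the landscape for incoherent tight frames. We assume neither near orthogonality nor incoherence. Worst case subspaces are treated in the literature on the $2\to4$ norm [2, 9, 11], but by other algorithms, chiefly semidefinite and spectral ones. Those results do not bound the basins of gradient descent.

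Two devices in our proof are borrowed. Comparing a trajectory with a suitably modified one is in the spirit of leave-one-out analysis [4]. Changing measure to a mixture of Gaussian shifts is standard in signal detection [10].

### 1.2 What this Paper Shows

Our main result, Theorem 5.1, concerns an arbitrary $d$-dimensional subspace. Suppose the maximum of $\|s\|_4^4/\|s\|_2^4$ on it is bounded away from zero, and fix $\gamma\in(0,1)$. Then a random start exceeds the fraction $\gamma$ of that maximum with probability at least $d^{-\gamma-o(1)}$. The exponent is sharp for every $\gamma$.

For an autoregressive channel, let $J^{loc}$ be the least cost at a non-global local minimum. Theorem 5.2 shows that whitened CMA has

$$\sigma\ \ge\ d^{-\frac{1-6J^{loc}}{1-4J^{loc}}-o(1)},$$

and this is sharp for every possible $J^{loc}$. Thus the two problem parameters in the analysis of [3] are linked: when the spurious minima are poor, the good basin must be large.

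Section 6 deduces the running time of the congregation. Section 7 gives the exponentially small example for plain CMA. All results concern the averaged ODE, through which $\sigma$ is defined. We do not estimate how small the stepsize of the online recursion must be.

## 2 Notation and Gaussian Inequalities

Sequences are real and indexed by $0,1,2,\dots$, and $e_k$ is the $k$-th unit sequence. We write $\|\cdot\|$ for the $\ell^2$ norm. Products, powers and scalar functions of sequences are taken coordinatewise.

Let $V\subset\ell^2$ be a subspace of dimension $d\ge2$, with orthogonal projection $P$, and put $c_j=P_{jj}$. Then

$$\sum_jc_j=d,\qquad \sum_kP_{jk}^2=c_j\le1,\qquad |(Pq)_j|\le\sqrt{c_j}\,\|q\|. \tag{2.1}$$

For $s\neq0$ let $f(s)=\|s\|_4^4/\|s\|^4\in(0,1]$. The gradient of $f$ within $V$ is $4(Pv^3-f(v)v)/\|s\|$, where $v=s/\|s\|$. Since $\|\cdot\|_4^4$ is 4-Lipschitz on the unit ball,

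$$|f(p)-f(q)|\le 8\|p-q\|/\|q\|. \tag{2.2}$$

**Definition 2.1** *Put $V_1=V$. For $i=1,\dots,d$, let $v_i$ be a unit vector maximising $f$ on $V_i$, let $\kappa_i=f(v_i)$, and let $V_{i+1}=V_i\cap v_i^\perp$. Thus $\kappa_1\ge\dots\ge\kappa_d$. Define*

$$\Lambda=\max_{1\le i\le d}\ \kappa_i\frac{\log i}{\log d}.$$

Throughout, $g$ is a standard Gaussian vector in $V$ and $\varepsilon=(2\log d)^{-1/2}$. We use the Gaussian Poincaré, concentration and isoperimetric inequalities in the following form [12].

**Theorem 2.2** *Let $x>0$. If $F:V\to\mathbb R$ is $b$-Lipschitz, then $\operatorname{var}F(g)\le b^2$ and $Pr\{F(g)\ge EF(g)+x\}\le e^{-x^2/(2b^2)}$. If $Pr\{g\in G\}\ge\frac12$, then $Pr\{\operatorname{dist}(g,G)\ge x\}\le e^{-x^2/2}$.*

## 3 The Constant Modulus Algorithm

Independent equiprobable symbols $u_k=\pm1$ pass through a channel with impulse response $h\in\ell^2$, $h\ne0$. The receiver sees $y=h*u$ and forms $x_k=(y_k,\dots,y_{k-n})^\top$. An equaliser $a=(a_0,\dots,a_n)$ has $d=n+1$ taps and instantaneous cost $\frac14((a^\top x_k)^2-1)^2$.

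Write $s=Ha=h*a$ for the combined response, and $S=\|s\|^2$. The average cost is

$$J=\tfrac14\left(3S^2-2\|s\|_4^4-2S+1\right)=\bar J(f)+\frac{(1-(3-2f)S)^2}{4(3-2f)},\qquad \bar J(\kappa):=\frac{1-\kappa}{6-4\kappa}, \tag{3.1}$$

where $f=f(s)$. On $[0,1]$ we have $-\frac12\le\bar J'\le-\frac1{18}$. Take $V$ to be the range of $H$. Then $\min J=\bar J(\kappa_1)$.

The channel is *AR($n$)* if $h*a^*=e_0$ for some $a^*\in\mathbb R^{n+1}$ with $a^*_n\neq0$. No delayed copy of $a^*$ fits into $n+1$ taps, so $e_k\notin V$ for $k\geq1$. The global minimisers are therefore $\pm a^*$, and $\sigma$ denotes the probability of converging to either.

Let $R=H^\top H$ be the covariance of $x_k$. The ODE for *plain CMA*, used in [3], is

$$\dot a=2H^\top(Ha)^3-(3S-1)Ra. \tag{3.2}$$

*Whitened CMA* is the same algorithm applied to $R^{-1/2}x_k$. It needs only second order statistics of the received signal, so it is still blind. Its parameter space is mapped isometrically onto $V$ by $HR^{-1/2}$. Writing $\theta$ for time, its ODE is therefore

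$$\frac{ds}{d\theta}=2Ps^3-(3S-1)s. \tag{3.3}$$

We start (3.3) uniformly on the unit sphere of $V$. The equation makes sense for every subspace $V$, which covers fractional spacing and several binary users as well. We analyse it through the *cubic flow*

$$\dot w=Pw^3. \tag{3.4}$$

**Lemma 3.1** *Let $s$ solve (3.3), and let $w$ solve (3.4), with $w(0)$ a positive multiple of $s(0)\ne0$.*

1. *$f(w)$ is nondecreasing, and $w$ escapes to infinity at a time $T\le 1/(2f(w(0))\|w(0)\|^2)$.*
2. *$S$ stays between $\min\{S(0),\frac13\}$ and $\max\{S(0),1\}$.*
3. *$s(\theta)$ and $w(t)$ have the same direction when $\int_0^\theta2S=\int_0^t\|w\|^2$, and $\theta\to\infty$ as $t\to T$.*
4. *If $S(0)=1$ and $f(s(\theta_0))\ge\kappa$, then $J(s(\theta))\le\bar J(\kappa)+1/(4b^2)$ for all $b>0$ and $\theta\ge\theta_0+b$.*

**Proof** The direction $v$ has velocity $\|w\|^2(Pv^3-fv)$ under (3.4), and $2S(Pv^3-fv)$ under (3.3). Both are positive multiples of the gradient of $f$. Also

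$$\frac{d}{dt}\|w\|=f\|w\|^3,\qquad \frac{d}{d\theta}\log S=2\big(1-(3-2f)S\big). \tag{3.5}$$

Parts 1 to 3 follow, since $\int_0^t\|w\|^2\ge\log(\|w(t)\|/\|w(0)\|)\to\infty$. For part 4, $\log S$ ranges over an interval of length at most $\log3$. The mean value theorem gives a time in $[\theta_0,\theta_0+b]$ at which $|1-(3-2f)S|\le1/b$. Apply (3.1) at that time, and note that $J$ never increases. ∎

By (3.5), $S\to1/(3-2f_\infty)$, where $f_\infty$ is the limit of $f$. Hence $\sigma$ for whitened CMA is the same for every rotation invariant initial distribution without an atom at zero.

## 4 Analysis for a Decoupled Case

Suppose $V$ is spanned by unit vectors $v_1,\dots,v_d$ with disjoint supports, where $f(v_1)=\kappa_1$ and $f(v_i)=\kappa<\kappa_1$ for $i\ge2$. In this basis (3.4) reads $\dot\alpha_i=f(v_i)\alpha_i^3$. Starting from $g$, the first coordinate to escape is the one which maximises $f(v_i)g_i^2$. Thus the cost falls below $\bar J(\kappa)$ with probability

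$$Pr\Big\{\kappa_1g_1^2>\kappa\max_{i\ge2}g_i^2\Big\}=d^{-\kappa/\kappa_1+o(1)}. \tag{4.1}$$

To verify the estimate, fix $\eta\in(0,1)$. The maximum is at most $2\log d$ with probability tending to one. For large $d$, it is at most $2(1-\eta)\log d$ with probability below $\exp(-d^{\eta/2})$. Finally, $Pr\{g_1^2>2x\log d\}=d^{-x+o(1)}$.

The AR($n$) channel $a^*=(1,0,\dots,0,-\rho)$ of [5] has this form. Its space $V$ is spanned by $e_0$ and the sequences $\sum_{k\ge0}\rho^ke_{j+kn}$, $j=1,\dots,n$. Therefore

$$\sigma=d^{-\kappa+o(1)},\qquad \kappa=\frac{1-\rho^2}{1+\rho^2}, \tag{4.2}$$

and $\kappa$ takes every value in $(0,1)$ as $\rho$ does.

In a general subspace all coordinates interact, and there is no list of competing minima. We show next that the exponent can nevertheless be no worse than in (4.1).

## 5 Convergence Analysis

**Theorem 5.1** *For each $\eta\in(0,1)$ there are constants $c,C>0$, depending only on $\eta$, such that the following holds. For every subspace $V\subset\ell^2$ of dimension $d\ge2$, and every $\kappa\in[0,\kappa_1-\eta]$, whitened CMA satisfies*

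$$Pr\big\{J(s(\theta))<\bar J(\kappa)\text{ for all }\theta\ge Cd/\log d\big\}\ \ge\ c\,d^{-\kappa/\kappa_1-\eta}.$$

**Theorem 5.2** *For each $\eta\in(0,1)$ there is $c>0$ such that, for every $n\geq1$ and every AR($n$) channel, whitened CMA satisfies*

$$\sigma\ge c\,d^{-\Lambda-\eta},\qquad\text{where}\qquad \Lambda\le\kappa_2=\frac{1-6J^{loc}}{1-4J^{loc}}<1 .$$

By (4.1) and (4.2), neither $\kappa/\kappa_1$ nor $\kappa_2$ can be improved as a worst case exponent. In particular, the infimum of $\sigma$ over all AR($n$) channels is $d^{-1+o(1)}$.

The proofs use three lemmas. The first shows that, from a typical start, the cubic flow cannot escape much before time $1/(2\Lambda)$. The second shows that a large enough bump added to such a start takes over the trajectory before then. The third bounds the probability that the start already contains such a bump.

Fix $\omega\in(0,1]$ and $\tau>0$ with

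$$2\tau(\Lambda+\omega)\le1,\qquad\text{and put}\qquad B=3+\sqrt{8/\omega}. \tag{5.1}$$

Let $\psi$ be the odd function with $\psi'(x)=3\min\{x^2,B^2\}$. For $p\in V$, let $W(t;p)$ solve $\dot W=P\psi(W)$ with $W(0)=p$, and set

$$M_j(p)=\sup_{0\le t\le\tau}|W_j(t;p)|.$$

If $M_j(p)\le B$ for all $j$, then $W$ solves (3.4) on $[0,\tau]$.

**Lemma 5.3** *There is $C=C(\omega)$ such that $E\,M_j(\varepsilon g)^2\le C\varepsilon^2$ for every $j$. Moreover $Pr\{M_j(\varepsilon g)\le B\text{ for all }j\}\to1$ as $d\to\infty$, uniformly in $V$ and $\tau$ satisfying (5.1).*

This is the main estimate, and it is proved in Appendix A.

**Lemma 5.4** *Assume (5.1) and let $\delta\in(0,1)$. Let $v\in V$ be a unit vector and $r\in(0,2]$, with $f(v)\ge2\delta$ and $1/(2f(v)r^2)\le\tau-\delta$. Let $w$ solve (3.4) from $\varepsilon g+rv$. If $d\ge d_0$, then with probability at least $\frac34$ there is a time $t$ at which*

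$$f(w(t))\ge f(v)-\delta\qquad\text{and}\qquad\int_0^t\|w\|^2\le C\varepsilon^2d.$$

*Here $d_0$ and $C$ depend only on $\omega$ and $\delta$.*

**Proof** Put $Z=12B/\delta$ and $W=W(\cdot\,;\varepsilon g)$. Let $\xi$ solve (3.4) from $rv$. By Lemma 3.1, $\|\xi\|$ reaches $2Z$ at a time $t_0\le\tau-\delta$, and $f(\xi(t_0))\ge f(v)$.

Let $\Gamma=\int_0^{t_0}\|W\xi\|\,dt$. Since $\xi$ is deterministic, Lemma 5.3 gives $E\Gamma\le C\varepsilon$. So, with probability tending to one,

$$\sup_jM_j(\varepsilon g)\le B,\qquad\|g\|^2\le2d,\qquad\Gamma\le\sqrt\varepsilon .$$

Assume these hold. The difference $z=w-W$ satisfies

$$\dot z=Pz^3+b,\qquad b=3P(W^2z+Wz^2).$$

Put $\Delta=z-\xi$, so that $\Delta(0)=0$ and $\|b\|\le3(B+\|z\|)(\|W\xi\|+B\|\Delta\|)$. While $t\le t_0$ and $\|\Delta\|\le1$, we have $\|\dot\Delta\|\le C(\|\Delta\|+\|W\xi\|)$. For large $d$, Gronwall's inequality then gives $\|\Delta\|\le C\sqrt\varepsilon$ on $[0,t_0]$. Using (2.2),

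$$\|z(t_0)\|> Z,\qquad f(z(t_0))\ge f(v)-\delta/3 .$$

Now consider $t\in[t_0,\tau]$, for as long as $\|z\|\ge Z$ and $f(z)\ge\delta$. Then $\|b\|\le6B\|z\|^2$. With $\hat z=z/\|z\|$ and $X=\|P\hat z^3-f(z)\hat z\|$,

$$\frac{d}{dt}\|z\|\ge\delta\|z\|^3-6B\|z\|^2\ge\frac\delta2\|z\|^3,\qquad \frac{d}{dt}f(z)\ge4\|z\|^2X^2-24B\|z\|X\ge-36B^2 .$$

By the first inequality, this phase lasts at most $1/(\delta Z^2)=\delta/(144B^2)$. By the second, $f(z)$ falls by at most $\delta/4$ during it. Both conditions therefore persist, and $z$ escapes before time $\tau$ with $f(z)\ge f(v)-2\delta/3$.

Finally, $\|W\|\le C\varepsilon\sqrt d$ on $[0,\tau]$. Stop when $\|z\|=D\varepsilon\sqrt d$, which for large $d$ is after $t_0$. If the constant $D$ is large enough, (2.2) gives $f(w)\ge f(z)-\delta/3$ at that time. Until then $\|w\|\le(C+D)\varepsilon\sqrt d$, which bounds the integral. ∎

**Lemma 5.5** *Let $r>0$, and suppose that $G\subset V$ satisfies $Pr\{\varepsilon g+rv_l\in G\}\ge\frac34$ for $l=1,\dots,i$. Then*

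$$Pr\{\varepsilon g\in G\}\ge\tfrac12\left(8+i^{-1}d^{r^2}e^{2r/\varepsilon}\right)^{-1}.$$

**Proof** Put $\nu=r/\varepsilon$, so $e^{\nu^2/2}=d^{r^2}$. The uniform mixture of the laws of $g+\nu v_l$ has density $i^{-1}\sum_l\exp(\nu\langle\cdot,v_l\rangle-\nu^2/2)$ relative to the law of $g$.

Under the $l$-th shift, the $l$-th term exceeds $i^{-1}d^{r^2}e^{2\nu}$ with probability below $\frac18$. By orthogonality, the sum of the other terms has mean at most 1, so it exceeds 8 with probability at most $\frac18$. The part of $G$ on which the density is at most $8+i^{-1}d^{r^2}e^{2\nu}$ thus has mixture probability at least $\frac12$. ∎

**Proof of Theorem 5.1**

*Step 1.* Put $\zeta=\eta^2/6$, $\omega=\zeta\eta/4$, $\delta=\omega/8$ and $\Lambda'=\max\{\Lambda,\kappa+\zeta\}\le1$. If $\Lambda\le\kappa+\zeta$, take $i=1$. Otherwise take $i$ attaining the maximum in Definition 2.1. In both cases $\kappa_i\ge\Lambda'\ge\kappa+\zeta$. Set

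$$\tau=\frac1{2(\Lambda'+\omega)},\qquad r^2=\frac{\Lambda'+2\omega}{\kappa_i}\le2 .$$

Then (5.1) holds, and for $l\le i$,

$$\frac1{2\kappa_lr^2}\le\frac1{2(\Lambda'+2\omega)}\le\tau-\delta .$$

*Step 2.* Let $G$ be the set of initial points from which (3.4) reaches $f\ge\kappa+\zeta/2$ while $\int\|w\|^2\le C\varepsilon^2d$. For large $d$, Lemma 5.4 applied to each of $v_1,\dots,v_i$ shows that $G$ satisfies the hypothesis of Lemma 5.5.

In the first case of Step 1, $\kappa_1\ge\eta$ gives $r^2\le\kappa/\kappa_1+\eta/2$. In the second case $i=d^{\Lambda/\kappa_i}$, so $d^{r^2}/i=d^{2\omega/\kappa_i}\le d^{\eta/2}$. Since $e^{2r/\varepsilon}\le Cd^{\eta/2}$, in both cases

$$Pr\{\varepsilon g\in G\}\ge c\,d^{-\kappa/\kappa_1-\eta}.$$

*Step 3.* Take $s(0)=g/\|g\|$. If $\varepsilon g\in G$, parts 2 and 3 of Lemma 3.1 give $f(s(\theta_0))\ge\kappa+\zeta/2$ for some $\theta_0\le Cd/\log d$. Part 4, with $b=4/\sqrt\zeta$, gives

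$$J\le\bar J(\kappa)-\zeta/36+\zeta/64<\bar J(\kappa)$$

from time $\theta_0+b$ onwards.

*Step 4.* For $d$ below a bound depending on $\eta$, use the starts within distance $\eta/16$ of $v_1$. These have $f\ge\kappa+\eta/2$ by (2.2), and their probability is bounded below in terms of $\eta$. Step 3 applies with $\theta_0=0$. ∎

**Proof of Theorem 5.2**

*Step 1.* Here $v_1=e_0$, and the sequences in $V_2$ vanish at index 0. Thus (3.4) splits into $\dot w_0=w_0^3$ and the cubic flow on $V_2$. Starting from $\varepsilon g$, the two parts are independent.

Take $\omega=\eta/2$ and $\tau=1/(2(\Lambda+\omega))$. For large $d$, Lemma 5.3 shows that the second part exists on $[0,\tau]$ with probability at least $\frac12$. The first part escapes before $\tau$ if $\varepsilon^2g_0^2>\Lambda+\omega$, which has probability at least $c\,\varepsilon\,d^{-\Lambda-\omega}$. When both occur, the direction of $w$ tends to $\pm e_0$, and so $s\to\pm e_0$. This proves the bound for large $d$. For bounded $d$, use the event $g_0^2>\|g\|^2/2$, on which $w_0$ escapes first.

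*Step 2.* Since $\log1=0$, we have $\Lambda\le\kappa_2$. Also $\kappa_2<1$, because $V_2$ contains no $e_k$. By (3.1), local minima of $J$ correspond to local maxima of $f$ on the unit sphere. For a unit vector $v\in V_2$,

$$f\big(xe_0+\sqrt{1-x^2}\,v\big)=x^4+(1-x^2)^2f(v).$$

This is strictly convex in $x^2$, so every local maximum other than $\pm e_0$ lies in $V_2$. The same formula shows that $v_2$ is a local maximum. Hence $J^{loc}=\bar J(\kappa_2)$, and solving for $\kappa_2$ completes the proof. ∎

**Gaussian noise.** Theorem 5.1, with $\le$ in place of $<$, also covers additive Gaussian noise independent of the symbols. In whitened coordinates $b$, the cost is then (3.1) with $S=\|b\|^2$ and quartic term $\|Fb\|_4^4$, for a linear map $F$ of norm at most 1. Let $\kappa_1$ be the maximum of that term on the unit sphere. Appending $k$ copies of $k^{-1/2}(I-F^\top F)^{1/2}b$ to $Fb$ gives an isometry, and adds at most $\|b\|^4/k$ to the quartic. The constants in the theorem do not depend on $V$. So we may let $k\to\infty$, using continuous dependence of the ODE on a finite time interval.

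## 6 Expected Time to Convergence

Consider CGD in averaged form. In each epoch, all $N\ge2$ members follow (3.3) for time $L$. The member with the least $J$ is retained and the others are restarted. Members need not have converged when they are compared.

**Corollary 6.1** *For each $\delta\in(0,\frac16)$ there is $C=C(\delta)$ such that the following holds for every channel. If $L\ge Cd/\log d$, the expected number of epochs until the retained member has cost at most $\min J+\delta$ is at most*

$$1+\frac{C\,d^{1-\delta}}{N-1}.$$

**Proof** If $\kappa_1\ge2\delta$, apply Theorem 5.1 with $\kappa=\kappa_1-2\delta$ and $\eta=\delta$. Then $\bar J(\kappa)\le\min J+\delta$, so each restart succeeds within its epoch with probability $p\ge c\,d^{-(1-\delta)}$.

If $\kappa_1<2\delta$, then $\min J\ge\frac16-\frac\delta4$, because $|\bar J'|\le\frac18$ on $[0,\frac12]$. In this case every start succeeds, by part 4 of Lemma 3.1 with $\kappa=0$.

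The retained cost never increases. The expected number of epochs is therefore at most $1/(1-(1-p)^{N-1})\le1+1/((N-1)p)$. ∎

## 7 CMA Without Whitening

The experiment in [3] uses (3.2), with restarts uniform on the box $[0,2]\times[-2,2]^n$. No polynomial bound holds for that procedure.

**Theorem 7.1** *There are constants $\rho_0,c>0$ with the following property. Fix $\rho\in(0,\rho_0)$, let $n=2m$ be sufficiently large, and consider plain CMA on the AR($n$) channel*

$$a^*=e_0+\rho e_m+\rho^2e_{2m}.$$

*For starts uniform on the box, $\sigma\le e^{-cn}$. For standard Gaussian starts, $\sigma\le e^{-c(\log n)^2}$. Outside events of these probabilities, the cost remains above a positive constant depending only on $\rho$.*

The proof is in Appendix B. The initial output power is large. While it decays, the dynamics are nearly linear and favour the low eigenvectors of $R$. Among taps $0,m,2m$, the lowest eigenvector is close to a multiple of $(1,\sqrt2,1)$. By the time the cubic term matters, tap 0 has fallen behind another tap, and it cannot catch up.

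The spurious minima here are shallow when $\rho$ is small, but their cost does not vanish as $n$ grows. The Gaussian case shows that whitening matters in itself: the same restart distribution, used in whitened coordinates, gives $\sigma\ge d^{-1-o(1)}$.

## 8 Conclusions

For blind equalisation, the unknown parameter in the analysis of CGD can be bounded uniformly over channels once the inputs are whitened. In the exponent, the worst case is the decoupled channel of [5]. Without whitening, the same parameter can be exponentially small.

Our constants are poor, and three questions remain open. First, is $\sigma\ge1/d$ for whitened CMA on every AR($n$) channel? The channel of Section 4 approaches this value as $\rho\to0$. Second, is $\sigma=d^{-\Lambda+o(1)}$ for each such channel? We have proved only the lower bound. Third, does a polynomially small stepsize, with an estimated covariance, preserve Corollary 6.1 for the online recursion?

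## A Proof of Lemma 5.3

Constants here depend only on $\omega$. Note that $\tau\le1/(2\omega)$.

*Step 1: moments.* The map $p\mapsto W(t;p)$ is odd and $e^{3B^2t}$-Lipschitz. By (2.1), both $M_j$ and $p\mapsto\dot W_j(t;p)$ are $C_1\sqrt{c_j}$-Lipschitz, for some constant $C_1$. The second map is odd, so it has mean zero at $p=\varepsilon g$. Theorem 2.2 gives $E\dot W_j^2\le C_1^2\varepsilon^2c_j$. Since $M_j\le|p_j|+\int_0^\tau|\dot W_j|$, we obtain $EM_j^2\le C\varepsilon^2c_j$. This proves the first claim.

*Step 2: coordinates with small $c_j$.* Put $\bar c=1/(4C_1^2)$, and take $d$ large enough that $EM_j\le1$ for all $j$. If $0<c_j\le\bar c$, concentration gives

$$Pr\{M_j>B\}\le\exp\Big(-\frac1{2C_1^2\varepsilon^2c_j}\Big)=d^{-4\bar c/c_j}\le d^{-2}c_j/\bar c .$$

These probabilities sum to at most $1/(\bar cd)$. If $c_j=0$ then $M_j=0$. At most $d/\bar c$ coordinates remain.

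*Step 3: comparison with the flow on $V_i$.* Let $P_i$ be the projection onto $V_i$, and $Q=P-P_i$, a projection of rank $i-1$. For $p,q\in V$ with $\|q\|\le2$, put $W=W(\cdot\,;p)$ and $z=W(\cdot\,;p+q)-W$. Let $\xi$ solve

$$\dot\xi=P_i\psi(\xi),\qquad\xi(0)=P_iq .$$

Then $\|z\|,\|\xi\|\le C$ on $[0,\tau]$. The difference $\Delta=z-\xi$ satisfies $\Delta(0)=Qq$ and

$$\dot\Delta=P\big[\psi(W+z)-\psi(W)-\psi(\xi)\big]+Q\psi(\xi).$$

Since $\psi'$ is $6B$-Lipschitz and vanishes at zero, coordinatewise

$$|\psi(W+z)-\psi(W)-\psi(z)|\le6B|W||z|,\qquad|\psi(z)-\psi(\xi)|\le6B(|z|+|\xi|)|\Delta| .$$

Apply the Cauchy–Schwarz inequality, with $|z|+|\xi|$ as one factor, to get

$$|\dot\Delta_j|^2\le C\sum_kP_{jk}^2\big(M_k(p)^2+\Delta_k^2\big)+CQ_{jj}.$$

Let $A$ be the matrix with entries $P_{jk}^2$. It is nonnegative and symmetric, with row sums at most 1. It therefore has norm at most 1 on both $\ell^1$ and $\ell^\infty$. Integration gives, coordinatewise,

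$$\Delta(t)^2\le C\Big(\operatorname{diag}Q+AM(p)^2+\int_0^tA\Delta^2\Big).$$

Iterate this inequality. The remainder tends to zero because $\Delta^2$ is bounded in $\ell^\infty$. Hence $\Delta(t)^2\le Ce^{C\tau A}(\operatorname{diag}Q+AM(p)^2)$, which we write as

$$\Delta_j(t)^2\le b^{(i)}_j+Y_j(p),\qquad\sum_jb_j^{(i)}\le C(i-1),\qquad E\,Y_j(\varepsilon g)\le C\varepsilon^2 . \tag{A.1}$$

Both terms are nonnegative. Neither depends on $t$ or $q$, and $b^{(i)}_j$ does not depend on $p$.

*Step 4: a tail bound for one coordinate.* Put $K=\lceil4/\omega\rceil$. For $l=0,\dots,K-1$, define

$$i_l=\lceil d^{l/K}\rceil,\qquad r_l^2=(l+2)/K\le2 .$$

The definition of $\Lambda$ gives $\kappa_{i_l}r_l^2\le\Lambda+\omega/2$. By (5.1), $2\tau\kappa_{i_l}r_l^2\le1-\omega/4$.

Apply Step 3 with $i=i_l$ and $\|q\|\le r_l$. Since $x\psi(x)\le x^4$ and $\xi\in V_i$, we have $\frac d{dt}\|\xi\|^2\le2\kappa_i\|\xi\|^4$. Therefore

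$$\|\xi(t)\|^2\le\frac{r_l^2}{1-2\tau\kappa_ir_l^2}\le\frac8\omega\qquad(t\le\tau).$$

Let $G_j=\{p:M_j(p)\le1,\ Y_j(p)\le1\}$. For large $d$, Markov's inequality gives $Pr\{\varepsilon g\in G_j\}\ge\frac12$. Suppose $b_j^{(i_l)}\le1$. Then, for all $p\in G_j$ and $\|q\|\le r_l$,

$$M_j(p+q)\le1+\sqrt2+\sqrt{8/\omega}\le B .$$

The isoperimetric inequality now gives

$$Pr\{M_j(\varepsilon g)>B\}\le e^{-r_l^2/(2\varepsilon^2)}=d^{-(l+2)/K}. \tag{A.2}$$

*Step 5: counting.* Assign to each coordinate remaining after Step 2 the largest $l$ with $b_j^{(i_l)}\le1$. Such an $l$ exists because $b^{(1)}=0$.

At most $Cd^{(l+1)/K}$ coordinates are assigned the value $l$. For $l<K-1$ this follows from (A.1), since those coordinates have $b_j^{(i_{l+1})}>1$. For $l=K-1$ it follows from Step 2. Summing (A.2) and adding the contribution of Step 2,

$$Pr\{M_j(\varepsilon g)>B\text{ for some }j\}\le CKd^{-1/K}+1/(\bar cd)\to0 .\qquad∎$$

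## B Proof of Theorem 7.1

Suppose that the initial point satisfies

$$\|a\|_\infty\le\log n,\qquad\|a\|^2\ge n/2,\qquad|a_j+a_{j+m}|\ge1\ \text{ for some }1\le j<m. \tag{B.1}$$

For either distribution, the last two conditions fail with exponentially small probability, by a Chernoff bound and independence. For large $n$ the first condition always holds on the box. For a Gaussian start it fails with probability at most $2(n+1)e^{-(\log n)^2/2}$. It suffices to show that (B.1) keeps the cost bounded away from zero.

Below, constants in $O(\cdot)$ are absolute, $\rho$ is small, and $n$ is large in terms of $\rho$.

*Step 1: differential inequalities.* In $\ell^1$ we have $h=e_0-\rho e_m+O(\rho^2)$. Hence $H$ is within $O(\rho)$ of the inclusion map, and $R$ is within $O(\rho)$ of the identity, in every $\ell^p$ operator norm. Put $\lambda=3S-1$ and $M=\|a\|_\infty$. Equation (3.2) gives

$$\dot a_i=-\lambda a_i+2a_i^3+O(\rho)(|\lambda|+M^2)M, \tag{B.2}$$

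$$\dot\lambda=-(2+O(\rho))\lambda(1+\lambda)+(12+O(\rho))\|a\|_4^4 .$$

Thus $\lambda$, which starts positive, stays positive, and $\|a\|\ge\frac12$. Using $\|a\|_4^4\le M^2\|a\|^2$, we have almost everywhere

$$\dot\lambda\le(1+\lambda)\big(5M^2-(2-O(\rho))\lambda\big), \tag{B.3}$$

$$\dot M/M=-\lambda+2M^2+O(\rho)(\lambda+M^2), \tag{B.4}$$

$$-(1+O(\rho))\lambda\le\tfrac d{dt}\log\|a\|\le-(1-O(\rho))\lambda+3M^2. \tag{B.5}$$

*Step 2: the cubic term is initially negligible.* Let $\beta(t)=\int_0^t\lambda$, $U(t)=\int_0^tM^2$ and $t_1=2\log n$. While $t\le t_1$ and $U\le1$, the upper bound in (B.5), with $\|a\|\ge\frac12$, gives $\beta\le\log n$. Then (B.1), (B.4) and (B.5) give

$$M\le e^{-\beta}n^{0.02},\qquad\|a\|\ge e^{-\beta}n^{0.48},\qquad M^2\le n^{-0.9}(1+\lambda). \tag{B.6}$$

Consequently $U\le n^{-0.9}(t_1+\log n)\le n^{-0.8}$. By continuity, all these bounds hold throughout $[0,t_1]$.

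*Step 3: after $t_1$, the ratio $\lambda/M^2$ is bounded.* On $[0,t_1]$, (B.3) and (B.6) give $\dot\lambda\le-\lambda^2$ whenever $\lambda\ge1$. So $\lambda(1)\le1$, which implies $J\le\frac14$ at time 1. Since $J$ never increases and $J\ge\frac14(S-1)^2$, we have $S\le2$ and $\lambda\le5$ for all $t\ge1$.

For $q=\lambda/M^2$ and $t\geq1$, (B.3) and (B.4) now give

$$\dot q\le5(1+\lambda)-2q+O(\rho)q\le30-q .$$

As $q(1)\le4(n+1)$, it follows that

$$\lambda\le31M^2\qquad\text{for all }t\ge t_1. \tag{B.7}$$

Also $\|a(t_1)\|\le2$, so (B.6) gives $\beta_1:=\beta(t_1)\ge\frac13\log n$.

*Step 4: tap 0 is behind at time $t_1$.* For $0\le b\le\log n$, the operator $e^{-bR}$ has norm at most $e^{-b}n^{0.01}$ on $\ell^\infty$. Also $\|H^\top(Ha)^3\|_\infty\le2M^3$. Put $\tilde a=e^{-\beta_1R}a(0)$. Variation of constants and (B.6) give

$$\|a(t_1)-\tilde a\|_\infty\le4n^{0.03}e^{-\beta_1}U(t_1)\le n^{-1/2}e^{-\beta_1}.$$

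The matrix $R$ is block diagonal over residue classes modulo $m$. On taps $j,j+m$, with $1\le j<m$, it has eigenvector $(1,1)$ and corresponding eigenvalue $1-\rho+O(\rho^2)$. By (B.1),

$$\|\tilde a\|_\infty\ge\tfrac12e^{-(1-0.9\rho)\beta_1}.$$

On taps $0,m,2m$ the block is

$$I-\rho\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}+O(\rho^2).$$

Its least eigenvalue has eigenvector $(1,\sqrt2,1)+O(\rho)$, and its other eigenvalues are at least $1-0.1\rho$. Thus $(\tilde a_0,\tilde a_m,\tilde a_{2m})$ is a multiple of that eigenvector, plus a vector of norm at most $\sqrt3(\log n)e^{-(1-0.1\rho)\beta_1}$. The latter is $o(\|\tilde a\|_\infty)$, because $\beta_1\ge\frac13\log n$. Since $1/\sqrt2<\frac34$, we obtain $|a_0(t_1)|<0.8\,M(t_1)$ for large $n$.

*Step 5: tap 0 stays behind.* Put $x=a_0/M$. By (B.2), (B.4) and (B.7), for almost every $t\ge t_1$,

$$\dot x=M^2\big(2x(x^2-1)+O(\rho)\big).$$

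So $|x|$ decreases whenever it lies in $[0.8,0.9]$, and hence $|x|\le0.8$ for all $t\ge t_1$. At $\pm a^*$ we have $|x|=1$. The trajectory therefore stays a fixed distance from $\pm a^*$, and $s$ stays a fixed distance from $\pm e_0$.

Finally, $V$ splits over residue classes into copies of two finite dimensional spaces which depend only on $\rho$. It contains no $e_k$ with $k\ge1$, so these sequences lie at a distance from $V$ bounded below in terms of $\rho$. By (3.1) and $\|s\|_\infty^2\ge fS$, a small cost forces $s$ to be near some $\pm e_k$. The cost is therefore bounded below by a positive constant depending only on $\rho$. ∎
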